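# Finite termination of exact decomposition methods for box-constrained optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study decomposition methods that minimize a smooth, possibly nonconvex function over a box by solving each subproblem globally. We ask whether they ever reach a point where the reduced gradient is below a given tolerance $\tau$. The Gauss–Southwell method and the $\epsilon$-MVD method of Cassioli and Sciandrone need not, although all their limit points are stationary. We give a move-to-front selection rule that does, for every continuously differentiable objective with a bounded initial level set, even with one variable per subproblem. We then determine the subproblem size needed for an iteration bound. If the subproblems have $n-1$ of the $n$ variables and no working set is used twice in a row, $O(n+\tau^{-2})$ iterations suffice for an objective that is bounded below and has a Lipschitz gradient. If they have at most $n-2$ variables, no selection rule admits a bound independent of the starting point, even for one fixed polynomial on the unit cube and $\tau=1/2$.

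**Keywords** Decomposition methods · Reduced gradient · Finite termination · Iteration complexity

## 1 Introduction

This paper concerns the problem

$$\begin{array}{ll}\text{minimize}&f(x)\\ \text{s.t.}&l\le x\le u,\end{array}\tag{1}$$

with $f:\mathbb R^n\to\mathbb R$ of class $C^1$ and $-\infty\le l_i<u_i\le\infty$. A feasible point is stationary exactly when its reduced gradient $\nabla^{\rm red}f$ vanishes. This is the gradient after we set to zero the components whose descent direction is blocked by an active bound.

The largest component of the reduced gradient, in absolute value, is the box-constrained form of the Karush–Kuhn–Tucker violation used to stop decomposition methods for support vector machines. We add the corresponding test to the scheme studied by Cassioli and Sciandrone [3].

### 1.1 Decomposition scheme with a stopping test

> **Data.** A feasible point $x^0$ and a tolerance $\tau>0$.
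>
> **For** $k=0,1,\dots$
>
> stop if
> $$\|\nabla^{\rm red}f(x^k)\|_\infty\le\tau;\tag{2}$$
> otherwise select $W^k\subseteq\{1,\dots,n\}$ and compute a global minimizer
> $$x^{k+1}\in\arg\min\{f(y):\ l\le y\le u,\ \ y_i=x_i^k\ \text{ for } i\notin W^k\}.\tag{3}$$

Two selection rules are shown in [3] to give stationary limit points without convexity: the Gauss–Southwell rule (see also [15]) and the $\epsilon$-MVD rule, which is based on the reduced gradient. Since the reduced gradient is discontinuous, this does not imply that (2) is ever satisfied. A variable that is very close to a bound, but not on it, may show a large violation next to a stationary point.

For the convex quadratic programs of support vector machine training, finite termination is proved in [7,9,14], and for a proximal variant in [10]. Rates for greedy coordinate selection on convex box-constrained problems are given in [6]. For nonconvex problems, the complexity bounds of [1,2] apply to regularized methods, in which a sufficient decrease condition forces $\|x^{k+1}-x^k\|\to0$. Exact nonconvex minimization lacks this property, as Powell's example [11] shows. We know of no earlier study of the test (2) for the iteration (3) with a general nonconvex objective.

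In this work we ask whether the choice of $W^k$ alone can make the scheme stop, and whether it can do so within a number of iterations known in advance. We first show that the rules of [3] may run forever (Proposition 1). We then define a rule that always stops when the initial level set is bounded (Proposition 3).

The second question has a sharp threshold. For objectives that are bounded below and have a Lipschitz gradient, working sets of size $n-1$ give an explicit bound as soon as consecutive sets differ (Proposition 4). With at most $n-2$ variables per subproblem there is no bound uniform in the starting point, even for a fixed polynomial (Proposition 5). This last result holds for every sequence of working sets, so randomization, memory and complete knowledge of $f$ do not help.

A lower bound valid for all rules was obtained by Disser and Mosis [4] for a different algorithm: the active-set method may need $2^n-1$ iterations to optimize a polynomial on the cube exactly. In Proposition 5 both the dimension and the tolerance are fixed.

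## 2 Notation and preliminary results

We write $\mathcal F$ for the feasible set of (1), and

$$\mathcal F(x,W)=\{y\in\mathcal F:\ y_i=x_i\ \text{ for } i\notin W\}$$

for the feasible set of a subproblem.

### On the violation of the optimality conditions

For $x\in\mathcal F$ let

$$\nabla_i^{\rm red}f(x)=\begin{cases}\min\{0,\nabla_if(x)\}&\text{if }x_i=l_i,\\ \nabla_if(x)&\text{if }l_i<x_i<u_i,\\ \max\{0,\nabla_if(x)\}&\text{if }x_i=u_i,\end{cases}\qquad v_i(x)=|\nabla_i^{\rm red}f(x)|.$$

An index $i$ is *violating* at $x$ if $v_i(x)>0$. In that case $v_i(x)=|\nabla_if(x)|$, and we define

$$b_i(x)=\begin{cases}l_i&\text{if }\nabla_if(x)>0,\\ u_i&\text{if }\nabla_if(x)<0,\end{cases}\qquad \delta_i(x)=|x_i-b_i(x)|\in(0,\infty].$$

Thus $\delta_i(x)$ is the room left for a descent step in $x_i$. The optimality conditions of (3) give

$$v_i(x^{k+1})=0\qquad\text{for all } i\in W^k.\tag{4}$$

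### On the known selection rules

The following rules are considered in [3].

- The Gauss–Southwell rule (GSD) requires $W^k$ to contain an index maximizing $|x_i^k-[x^k-\nabla f(x^k)]_i^+|$, where $[\cdot]^+$ is the projection onto $\mathcal F$.
- The maximum violation rule (MVD) takes the $m$ indices with the largest $v_i(x^k)$.
- The $\epsilon$-MVD rule can be stated as follows when $2\epsilon\le\min_i(u_i-l_i)$. Call a violating index *safe* if $\delta_i(x^k)\ge\epsilon$. If some index of maximum violation is safe, one such index is compulsory. Otherwise the two signs of the partial derivative are treated separately. For each sign, the compulsory indices are a most violating safe index and all indices with a larger violation, or all violating indices of that sign if none is safe.

GSD and $\epsilon$-MVD allow arbitrary further indices. At a nonstationary point, all three rules select at least one violating index.

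**Proposition 1** *In each of the following cases there are a problem (1) and an infinite sequence generated by (3) such that every subproblem has a unique solution, every limit point is a global minimizer, and $\|\nabla^{\rm red}f(x^k)\|_\infty\ge1$ for all $k$:*

(i) *$n=3$, $f\in C^\infty$, and the rule is GSD with $|W^k|=1$;*

(ii) *$n=4$, $f\in C^\infty$, and the rule is either $\epsilon$-MVD with compulsory indices only, for any given $\epsilon\in(0,1/2]$, or MVD with $m=2$;*

(iii) *$n=7$, $f$ is quadratic, and each $W^k$ has five elements and contains all violating indices, so that it is admissible for both GSD and $\epsilon$-MVD.*

The proof is in the Appendix.

### On the construction of examples

We use the symmetry $Tz=(z_2,\dots,z_n,1-z_1)$ of the cube $[0,1]^n$. For $0\le a\le n$,

$$\begin{aligned}T^az&=(z_{a+1},\dots,z_n,\,1-z_1,\dots,1-z_a),\\ T^{-a}z&=(1-z_{n-a+1},\dots,1-z_n,\,z_1,\dots,z_{n-a}),\end{aligned}\tag{5}$$

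and $T^{2n}$ is the identity. For $n=3$ the orbit of the origin is a cycle of six vertices, as in [11]. If $f\circ T=f$, then $T$ preserves $\|\nabla^{\rm red}f\|_\infty$. It also maps each subproblem, with its solutions, to a subproblem of the same size.

Fix a nondecreasing $C^\infty$ function $\varphi$ with $\varphi(s)=s$ for $s\le1/32$ and $\varphi(s)=1$ for $s\ge1/16$.

**Proposition 2** *Let $R_0,\dots,R_N$ be $C^\infty$ functions that are nonnegative on $\mathcal F$, and suppose that the sets $\{x\in\mathcal F:R_a(x)\le1/16\}$ are pairwise disjoint. Put*

$$f=1+\sum_{a=0}^N(\varphi\circ R_a-1).\tag{6}$$

*Then $0\le f\le1$ on $\mathcal F$. A point $x\in\mathcal F$ has $f(x)<1/32$ if and only if $R_a(x)<1/32$ for some $a$, and then $f=R_a$ near $x$.*

*Proof* At most one index $a$ satisfies $R_a(x)\le1/16$. Near $x$ we have $f=\varphi\circ R_a$ if there is such an index, and $f=1$ otherwise. □

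## 3 A decomposition algorithm with finite termination

The algorithm keeps the indices in a list, with the most recently selected ones in front. Each position in the list has its own tolerance. We denote by $r^k(i)$ the position of index $i$ at iteration $k$.

> **Move-to-front decomposition (MFD) algorithm**
>
> **Data.** $x^0\in\mathcal F$, tolerances $0<\tau_1<\dots<\tau_n=\tau$, and any initial list.
>
> **For** $k=0,1,\dots$
>
> stop if (2) holds;
>
> set $V^k=\{i:\ v_i(x^k)>\tau_{r^k(i)}\}$;
>
> choose any $m_k\in\{1,\dots,|V^k|\}$, and let $W^k$ consist of the $m_k$ elements of $V^k$ that come first in the list;
>
> compute $x^{k+1}$ by (3);
>
> move the elements of $W^k$ to the front, preserving the relative order of the other indices.

The set $V^k$ is nonempty whenever (2) fails, and $m_k=1$ is always allowed. The rule uses neither the distances to the bounds nor a Lipschitz constant. The list update is the classical move-to-front heuristic [13]. Priority for recently moved variables is a known anti-cycling device for the simplex method [16], and selection by thresholds appears in [8] for a line search method.

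The mechanism behind the proof is the following. In an infinite run, the selected variables lie ever closer to their bounds without reaching them. A variable that is overtaken in position $r$ has violation at most $\tau_r$, so its small distance $\delta$ from the bound accounts for at most about $\tau_r\delta$ of the remaining decrease of $f$. When it is next selected, its violation exceeds $\tau_{r+1}$, so it yields a decrease of at least about $\tau_{r+1}\delta$. These two estimates are incompatible. Selecting large violations is not enough by itself: in the example for Proposition 1(i), every selected index has violation $1$.

**Proposition 3** *Let $f$ be continuously differentiable, and let $\mathcal L=\{x\in\mathcal F:f(x)\le f(x^0)\}$ be bounded. Then the MFD algorithm stops after finitely many iterations, for any choice of the numbers $m_k$ and of the minimizers in (3).*

*Proof* The subproblems have solutions because $\mathcal L$ is compact. Suppose that the algorithm does not stop, and let $f^*$ be the limit of the nonincreasing sequence $\{f(x^k)\}$.

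Let $J$ be the set of indices selected infinitely often, and let $q=|J|$. There is $k_0$ such that, for $k\ge k_0$, we have $W^k\subseteq J$ and $J$ occupies the first $q$ positions. An index never moves forward unless it is selected. Hence the index in position $q$ stays there until it is selected, and this happens at an infinite set $K$ of iterations $k\ge k_0$.

Passing to an infinite subset of $K$, we may assume that $W^k=W$ and $r^k=r$ for $k\in K$, and that $x^k\to\bar x$ along $K$. Then $f(\bar x)=f^*$. All limits below are taken along $K$. The set $I=J\setminus W$ is nonempty, since by (4) it contains $W^{k+1}$.

Let $i\in I$ and $k\in K$. The index $i$ is not selected at iteration $k$, although it precedes a selected index. Therefore $i\notin V^k$, that is,

$$v_i(x^k)\le\tau_{r(i)},\tag{7}$$

and $r^{k+1}(i)\ge r(i)+1$. Let $t=t(i,k)>k$ be the next iteration at which $i$ is selected. Then

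$$x_i^t=x_i^k,\qquad v_i(x^t)>\tau_{r(i)+1}.\tag{8}$$

Put $\delta_i^k=\delta_i(x^t)>0$.

The gradient is uniformly continuous on the set of points within distance $1$ of $\mathcal L$. So there is $\rho>0$, independent of $k$, such that moving $x_i^t$ toward $b_i(x^t)$ by $s=\min\{\delta_i^k,\rho\}$ lowers $f$ by at least $\tau_1s/2$. This move is feasible for the subproblem of iteration $t$, and $f(x^t)-f(x^{t+1})\to0$. It follows that $\delta_i^k\to0$.

Consequently $b_i(x^t)\to\bar x_i$. Since $b_i(x^t)\in\{l_i,u_i\}$, for large $k\in K$ we have

$$b_i(x^t)=\bar x_i,\qquad |x_i^k-\bar x_i|=\delta_i^k>0,\qquad l_i<x_i^k<u_i.$$

In particular $v_i(x^k)=|\nabla_if(x^k)|$, and (7) yields $|\nabla_if(\bar x)|\le\tau_{r(i)}$.

Set $D^k=\sum_{i\in I}\delta_i^k>0$. We now estimate $f(x^{k+1})-f^*$ from both sides.

*Upper estimate.* Define $y^k$ by $y_i^k=x_i^k$ for $i\in I$ and $y_i^k=\bar x_i$ otherwise. The variables outside $J$ are constant from iteration $k_0$ on, so $y^k\in\mathcal F(x^k,W)$. Expanding $f$ at $\bar x$ gives

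$$f(x^{k+1})-f^*\le f(y^k)-f(\bar x)\le\sum_{i\in I}\tau_{r(i)}\delta_i^k+o(D^k).\tag{9}$$

*Lower estimate.* Group the indices of $I$ according to the value of $t(i,k)$, and let $I_t\subseteq W^t$ be the group with value $t$. Starting from $x^t$, move every $x_i$ with $i\in I_t$ to $b_i(x^t)$. The resulting point belongs to $\mathcal F(x^t,W^t)$. By (8) and the uniform continuity of the gradient,

$$f(x^t)-f(x^{t+1})\ge\sum_{i\in I_t}\tau_{r(i)+1}\delta_i^k-o(D^k).$$

There are at most $n$ groups, and they correspond to distinct iterations $t\ge k+1$. Since no iteration increases $f$, summing gives

$$f(x^{k+1})-f^*\ge\sum_{i\in I}\tau_{r(i)+1}\delta_i^k-o(D^k).\tag{10}$$

From (9) and (10) we get $\min_{1\le j<n}(\tau_{j+1}-\tau_j)\,D^k\le o(D^k)$, which is impossible. □

## 4 Bounds on the number of iterations

The proof of Proposition 3 gives no iteration count. The usual hypotheses for obtaining one are the following.

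**Assumption 1**

(a) $\Delta=f(x^0)-\inf_{\mathcal F}f$ is finite, and the subproblems (3) have solutions;

(b) there is $L>0$ such that $|\nabla_if(x+se_i)-\nabla_if(x)|\le L|s|$ for all $i$, whenever $x,\,x+se_i\in\mathcal F$.

Under this assumption, the standard descent estimate shows that GSD brings the max-norm of the *projected* gradient to at most $\tau$ within $2\max\{1,L\}\Delta/\tau^2$ iterations, even with one variable per subproblem. For the test (2), a comparable bound holds when only one variable is kept fixed. Its proof separates long and short steps, as is done for convex problems in [6], and uses global optimality to count the short ones.

**Proposition 4** *Let Assumption 1 hold. Suppose that every working set has $n-1$ elements and that consecutive working sets differ. Then the scheme stops after at most*

$$2n+1+\frac{2L\Delta}{\tau^2}$$

*iterations.*

By (4), consecutive working sets differ under any rule that selects a violating index. So the result covers GSD, MVD and $\epsilon$-MVD with $|W^k|=n-1$.

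*Proof* Suppose that (2) fails at $x^0,\dots,x^N$. For $1\le k\le N$ let $j_k$ be the index missing from $W^{k-1}$. Then $j_k\in W^k$, and $v_{j_k}(x^k)>\tau$ by (4). Write $b^k=b_{j_k}(x^k)$ and $\delta^k=\delta_{j_k}(x^k)$.

For $0<s\le\min\{\delta^k,\tau/L\}$, moving $x^k_{j_k}$ toward $b^k$ by $s$ lowers $f$ by more than $\tau s-Ls^2/2\ge\tau s/2$. Hence

$$f(x^{k+1})<f(x^k)-\frac\tau2\min\{\delta^k,\tau/L\}.\tag{11}$$

Call $k$ *short* if $\delta^k\le\tau/L$. By (11), at most $2L\Delta/\tau^2$ values of $k$ are not short. It is enough to show that each of the $2n$ bounds occurs in at most one short iteration.

Suppose that $k<h$ are both short, with $j_k=j_h=j$ and $b^k=b^h$. Then $h\ge k+2$. Since $x^k$ solves the subproblem in which only $x_j$ is fixed,

$$f(y)\ge f(x^k)\qquad\text{for all } y\in\mathcal F\text{ with } y_j=x_j^k.\tag{12}$$

*Case (I): $\delta^h\ge\delta^k$.* Move $x_j^h$ toward $b^h$ by $\delta^h-\delta^k$. The resulting point $y$ has $y_j=x_j^k$ and $f(y)\le f(x^h)<f(x^k)$, contrary to (12).

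*Case (II): $\delta^h<\delta^k$.* The value $x_j^{h-1}=x_j^h$ lies strictly between $b^k$ and $x_j^k$, so it is not a bound. As $j\in W^{h-2}$, (4) gives $\nabla_jf(x^{h-1})=0$. Let $y$ be $x^{h-1}$ with its $j$-th component replaced by $x_j^k$. By (11),

$$f(y)\le f(x^{h-1})+\frac L2(\delta^k)^2\le f(x^{k+1})+\frac\tau2\delta^k<f(x^k),$$

again contrary to (12).

Thus $N\le2n+2L\Delta/\tau^2$. □

If one more variable is kept fixed, no such bound exists for any rule. For $n\ge3$ define the polynomials

$$P(z)=z_1+\sum_{i=2}^{n-1}\bigl(z_i-z_{i+1}^4\bigr)^2-z_2^3\Bigl(1-4\sum_{i=1}^nz_i\Bigr),\qquad f(x)=\prod_{a=0}^{2n-1}P(T^ax).\tag{13}$$

On the unit cube, $f$ satisfies Assumption 1 with $L$ and $\Delta$ bounded independently of $x^0$.

**Proposition 5** *Let $n\ge3$, let $\mathcal F=[0,1]^n$, and let $f$ be given by (13). For every $N$ there is a nonempty open set of starting points from which every sequence generated by (3) with $|W^k|\le n-2$ satisfies*

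$$\|\nabla^{\rm red}f(x^k)\|_\infty>\tfrac12,\qquad k=0,\dots,N.$$

*Proof* We first describe the set $H=\{z\in\mathcal F:P(z)\le0\}$. Every $z\in H$ satisfies

$$z_1+\sum_{i=2}^{n-1}(z_i-z_{i+1}^4)^2\le z_2^3,\qquad z_1\le z_2\le\dots\le z_n\le\tfrac14,\tag{14}$$

$$z_{i+1}^5\le z_i\le2z_{i+1}^4\qquad(2\le i\le n-1).\tag{15}$$

Indeed, the first inequality is immediate, and it gives $z=0$ if $z_2=0$. If $z_2>0$, then $P(z)\le0$ forces $\sum_iz_i\le1/4$. Hence $|z_i-z_{i+1}^4|\le z_2^{3/2}\le z_2/2$ for $2\le i\le n-1$. Whenever $z_i\ge z_2$, this gives $z_i/2\le z_{i+1}^4\le3z_i/2$, which implies (15) for that $i$ and also $z_{i+1}\ge z_i$. Induction from $i=2$ completes the verification.

Let $B=[0,1/4]^n\supseteq H$, and write $f=PQ$ with $Q(z)=\prod_{a=1}^{2n-1}P(T^az)$. By (5), for $z\in B$ and $1\le a\le2n-1$ the point $T^az$ has a component of at least $3/4$, so it is not in $H$. Thus there are constants with $0<c_1\le Q\le c_2$ on $B$. Moreover $\nabla_1f(0)=Q(0)$ is a positive integer. We can therefore fix $\rho\in(0,1)$ so small that

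$$n\rho^{4^{-n}}\le\tfrac18,\qquad c_1\Bigl(\frac1{4\rho}-2\Bigr)>1,\qquad c_2\rho^2\le1,\qquad \nabla_1f>\tfrac12\ \text{ on }[0,\rho]^n.\tag{16}$$

Put $\kappa=5^{n-2}$ and

$$S=\{z\in B:\ 0<z_1<-f(z)\}\subseteq H.$$

*Claim.* Let $z\in S$ with $z_n\le\rho$, let $|W|\le n-2$, and let $y$ minimize $f$ on $\mathcal F(z,W)$. Then, for some $t$, the point $z'=T^ty$ belongs to $S$ and satisfies $z_n'\le z_n^{1/\kappa}$.

To prove the claim, let $t+1$ be the smallest index outside $W$, and let $p>t+1$ be another index outside $W$. Thus $0\le t\le n-2$. We begin by showing that

$$f(y)<-z_{t+1}.\tag{17}$$

For $t=0$ this follows from $f(y)\le f(z)<-z_1$. For $t\ge1$ define $w$ by

$$w_i=z_{i+t}\quad(1\le i\le n-t),\qquad w_{i+1}=w_i^{1/4}\quad(n-t\le i\le n-1).$$

Since $\{1,\dots,t\}\subseteq W$, (5) gives $T^{-t}w\in\mathcal F(z,W)$. By (16), $\sum_iw_i\le1/8$. Each square in $P(w)$ is either zero or one of the squares in $P(z)$, so by (14) their sum is at most $z_2^3\le z_{t+1}$. By (15), $z_{t+1}\le2\rho z_{t+2}^3$. Hence

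$$P(w)\le2z_{t+1}-\tfrac12z_{t+2}^3\le-\Bigl(\frac1{4\rho}-2\Bigr)z_{t+1}.$$

As $f\circ T=f$, we obtain $f(y)\le f(w)\le c_1P(w)<-z_{t+1}$. This proves (17).

Because $f(y)<0$, there is $a$ with $-n<a\le n$ and $T^ay\in H$. We have $y_{t+1}=z_{t+1}\le1/4$, so $1-y_{t+1}$ cannot be a component of $T^ay$. By (5), it follows that $1\le t+1-a\le n$ and $(T^ay)_{t+1-a}=z_{t+1}$. In particular $a\le t$.

If $a<t$, then (14) gives $(T^ay)_2\le z_{t+1}$. Hence $P(T^ay)\ge-z_{t+1}^3$ and

$$f(y)=f(T^ay)\ge-c_2z_{t+1}^3\ge-z_{t+1},$$

which contradicts (17). So $a=t$. The point $z'=T^ty$ lies in $H$ and has $z_1'=z_{t+1}>0$, so (17) says that $z'\in S$. Finally, $p-t\ge2$, and (14) and (15) give

$$(z_n')^\kappa\le z_2'\le z_{p-t}'=z_p\le z_n.$$

This proves the claim.

Now let $x^0\in S$ with $x_n^0<\rho^{\kappa^N}$. By the claim and induction, for each $k\le N$ some power of $T$ maps $x^k$ to a point $z\in S$ with $z_n\le\rho^{\kappa^{N-k}}\le\rho$. This point lies in $(0,\rho]^n$, so $v_1(z)>1/2$ by (16). By symmetry, $\|\nabla^{\rm red}f(x^k)\|_\infty>1/2$.

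It remains to find an open set of such starting points. Take $0<z_n<\rho^{\kappa^N}$ and $z_i=z_{i+1}^4$ for $i=n-1,\dots,1$. Then $\sum_iz_i\le1/8$, the point $z$ is interior to $B$, and

$$P(z)\le z_1-\tfrac12z_2^3\le-\Bigl(\frac1{2\rho}-1\Bigr)z_1.$$

By (16), $f(z)<-z_1$. All the required inequalities are strict, so they hold in a neighborhood of $z$. □

The starting points in this proof approach a vertex doubly exponentially fast in $N$. The next result shows that distances of order $2^{-n}$ from the bounds already force exponentially many iterations when the working set size is fixed. Its proof, in the Appendix, uses long paths in the cube of the kind introduced for local search in [5,12].

**Proposition 6** *For all $1\le m<n$ there are a $C^\infty$ function $f$ and a point $x^0\in\mathcal F=[0,1]^n$ with the following properties. On $\mathcal F$ we have $0\le f\le1$, and $\nabla f$ is Lipschitz with an absolute constant. For every sequence generated by (3) with $|W^k|\le m$ and every $k<2^{\lfloor n/(m+1)\rfloor}$, we have $\|\nabla^{\rm red}f(x^k)\|_\infty=1$, and each component of $x^k$ is at distance $2^{-n-6}$ from its nearest bound.*

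The projected gradient and the reduced gradient define the same stationary points, but they behave very differently as stopping tests for (3). Under Assumption 1, the first admits an iteration bound with one variable per subproblem, while the second requires $n-1$. With smaller subproblems, the finite termination given by MFD cannot be strengthened to a uniform bound by any change of selection rule. These negative results concern the global minimization step (3). They do not apply to methods that regularize the subproblems or reject long steps with little decrease, such as those of [1,2]. They show that, for small subproblems, a uniform bound requires some modification of the step.

## Appendix

*Proof of Proposition 1* In each example $f\ge0$ on $\mathcal F$ and $f(x^k)\to0$, so the limit points are global minimizers.

(i) Let $\mathcal F=[0,1]^3$ and $R(z)=z_1+2z_2+(z_3-z_2/4)^2$. Feasible points with $R\le1/16$ lie in $[0,1/2)^3$. Hence Proposition 2 applies to $R_a=R\circ T^a$, $a=0,\dots,5$, and gives a function with $f\circ T=f$.

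For $0<s\le1/64$ let $p(s)=(s,s/4,s/16)$. At this point $f=3s/2<1/32$ and $\nabla f=(1,2,0)$. The projected gradient has components $s,s/4,0$, so GSD selects $W=\{1\}$. For $y\in\mathcal F(p(s),W)$, (5) shows that $R_a(y)>1/16$ unless $a\in\{0,1\}$. Furthermore,

$$R(y)\ge\frac s2,\qquad R(Ty)=\frac{3s}8+\Bigl(1-y_1-\frac s{64}\Bigr)^2.$$

The unique minimizer therefore satisfies $Ty=p(s/4)$. From $x^0=p(s)$ we get $T^kx^k=p(4^{-k}s)$ for all $k$.

(ii) Let $\mathcal F=[0,1]^2\times[-1,1]^2$, let $Uz=(z_2,1-z_1,z_4,z_3)$, and let

$$R(z)=z_1+(z_2-z_4^4)^2+z_3^2+(z_3-2z_4)^2.$$

The map $U$ has order four. Feasible points with $R\le1/16$ have $|z_4|\le1/4$ and $z_1,z_2<1/2$. So Proposition 2 applies to $R_a=R\circ U^a$, $a=0,\dots,3$, and $f\circ U=f$.

For $0<s\le1/8$ with $s^4<\epsilon$, put $r=s/2$ and $p(s)=(s^4,r^4,s,r)$. At this point $f=s^4+s^2<1/32$ and $\nabla f=(1,0,2s,0)$. Index $1$ has the maximum violation and is not safe, while index $3$ is safe. Both rules select $W=\{1,3\}$, and they select the corresponding pair at each image of $p(s)$ under a power of $U$.

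For $y\in\mathcal F(p(s),W)$ we have $R_2(y),R_3(y)>1/16$, and

$$R(y)\ge2r^2,\qquad R(Uy)=r^4+r^2+(1-y_1-y_3^4)^2+(r-2y_3)^2.$$

The unique minimizer satisfies $Uy=p(s/2)$. From $x^0=p(s)$ we get $U^kx^k=p(2^{-k}s)$ for all $k$.

(iii) On $[0,1]^7$, with variables $h,\xi_1,\xi_2,\eta_1,\eta_2,\zeta_1,\zeta_2$, let

$$\begin{aligned}f={}&h(1-h)+h(\xi_1+\eta_1)+(1-h)(\xi_2+\eta_2)+\xi_1^2+\xi_2^2-\tfrac12\xi_1\xi_2\\&+(\eta_1-\tfrac12\zeta_2)^2+(\eta_2-\tfrac12\zeta_1)^2+\tfrac34(\zeta_1^2+\zeta_2^2)-\zeta_1\zeta_2.\end{aligned}$$

This function is unchanged if we replace $h$ by $1-h$ and exchange the subscripts.

Fix $\xi_2=\alpha$ and $\zeta_2=\gamma$, where $0<\gamma<1$ and $0<\alpha<\gamma^2/6$, and minimize over the other five variables. Since $f$ is strictly concave in $h$, a minimizer has $h\in\{0,1\}$. For $h=0$,

$$f=\alpha+\tfrac{15}{16}\alpha^2+\tfrac12\gamma^2+(\xi_1-\tfrac\alpha4)^2+(\eta_1-\tfrac\gamma2)^2+(\zeta_1-\tfrac\gamma2)^2+\eta_2(1+\eta_2-\zeta_1).$$

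For $h=1$,

$$f=\alpha^2+\tfrac23\gamma^2+\xi_1(1+\xi_1-\tfrac\alpha2)+\eta_1(1+\eta_1-\gamma)+(\eta_2-\tfrac12\zeta_1)^2+\tfrac34(\zeta_1-\tfrac23\gamma)^2.$$

As $\alpha<\gamma^2/6$, the unique minimizer is

$$h=\eta_2=0,\qquad \xi_1=\alpha/4,\qquad \eta_1=\zeta_1=\gamma/2.$$

At this point $0<\xi_2<1$ and $\partial f/\partial\xi_2=1+15\alpha/8>1$.

Take this point as $x^0$, and keep $\xi_1,\zeta_1$ fixed in the next subproblem. Neither variable is violating, by (4), and the pair $(\alpha/4,\gamma/2)$ satisfies the same inequalities as $(\alpha,\gamma)$. By symmetry the computation repeats indefinitely. □

*Proof of Proposition 6* Let $d=\lfloor n/(m+1)\rfloor$, and take a Hamiltonian path in the cube $\{0,1\}^d$. Replace each coordinate by a group of $m+1$ copies, change these copies one at a time along each edge, and pad with zeros. This gives a path $w^0,\dots,w^N$ in $\{0,1\}^n$ with $N=(m+1)(2^d-1)$. Its Hamming distances satisfy

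$$\operatorname{dist}(w^a,w^b)\ge\min\{|a-b|,\,m+1\}.\tag{18}$$

Indeed, two points coming from the same edge, or from consecutive edges, are at distance $|a-b|$. Any other two edges are disjoint, so some group is constant on each of them and takes opposite values on the two.

For $a<N$ let $i_a$ be the coordinate in which $w^a$ and $w^{a+1}$ differ, and set $i_N=1$. Let $z_i^a(x)$ be $x_i$ if $w_i^a=0$ and $1-x_i$ otherwise. With $\sigma=2^{-n-6}$, define

$$R_a(x)=2\sigma(N-a)+z_{i_a}^a(x)+\sum_{i\ne i_a}\bigl(z_i^a(x)-\sigma\bigr)^2.$$

A feasible point with $R_a(x)\le1/16$ has $\|x-w^a\|_\infty<1/2$, so Proposition 2 applies. At such a point $\|\nabla R_a\|_2^2\le5/4$ and $\|\nabla^2R_a\|_2\le2$. Hence the Hessian of the function (6) is bounded on $\mathcal F$ by an absolute constant.

Let $p^a$ be the point with $z_i^a(p^a)=\sigma$ for all $i$. Since $N<2^n$,

$$f(p^a)=2\sigma(N-a)+\sigma<\tfrac1{32},\qquad \|\nabla^{\rm red}f(p^a)\|_\infty=1.$$

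Suppose that $a+m<N$ and $|W|\le m$, and let $y$ minimize $f$ on $\mathcal F(p^a,W)$. Let $b$ be the largest index such that $w^b$ agrees with $w^a$ outside $W$. By (18), $a\le b\le a+m$. Also $p^b\in\mathcal F(p^a,W)$, and $i_b\notin W$ by the maximality of $b$.

By Proposition 2, $f(y)=R_c(y)<1/32$ for some $c$. Then $w^c$ agrees with $w^a$ outside $W$, so $c\le b$. If $c<b$, we would have $f(y)\ge2\sigma(N-b+1)>f(p^b)$. Thus $c=b$. Since $i_b\notin W$, we have $z_{i_b}^b(y)=\sigma$, and $R_b(y)\le R_b(p^b)$ forces $y=p^b$.

Starting from $x^0=p^0$, we conclude that $x^k=p^{a_k}$ with $a_k\le km$ as long as $km<N$. This includes all $k\le2^d-1$. □
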